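\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bK{{\boldsymbol K}} \def\bx{{\boldsymbol x}} \def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}} \def\bw{{\boldsymbol w}} \def\bu{{\boldsymbol u}}
\def\bv{{\boldsymbol v}} \def\bc{{\boldsymbol c}} \def\bp{{\boldsymbol p}}
\def\br{{\boldsymbol r}} \def\bl{{\boldsymbol\lambda}} \def\bmu{{\boldsymbol\mu}}
\def\bnu{{\boldsymbol\nu}} \def\bet{{\boldsymbol\eta}} \def\bxi{{\boldsymbol\xi}}
\def\bN{\mathbb N} \def\bR{\mathbb R} \def\cF{{\cal F}} \def\cR{{\cal R}}
\def\diag{{\rm diag}} \def\dist{{\rm dist}_{\rm cl}}

\begin{document}

\title{Kernel Support Vector Machines with the $\ell_0$-Norm Hinge Loss:
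The Sharp Proximal Parameter and Convergence of ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
For the kernel support vector machine with the $\ell_0$-norm hinge loss
($\ell_0$-KSVM), Lin, Yao and Liu proved that local minimizers,
Karush-Kuhn-Tucker points and proximal stationary points coincide. Their proximal
parameter $\gamma$ depends on the point, whereas an algorithm has to fix it in
advance. We first prove an equivalence for a prescribed $\gamma$. In an explicit
and optimal range, proximal stationarity with parameter $\gamma$ is the same as
optimality within distance $\sqrt{2\gamma C}$ of the clipped classifier, where $C$
is the weight of the loss. It follows that every global minimizer is proximal
stationary for all $\gamma\le\frac2C(1-\sqrt{1-1/n})^2$, where $n$ is the size of
the smaller class. This holds for every kernel and every sample, and the constant
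is best possible. Secondly, we prove that the ADMM of Lin, Yao and Liu converges
R-linearly to a proximal stationary point no worse than its starting point, under
explicit bounds on the penalty and the dual step-size. These bounds involve neither
the rank nor the smallest eigenvalue of the kernel matrix. Earlier analyses of this
method assumed convergence. Lastly, we show that for every large penalty there is a
sample on which the method cycles and no accumulation point is a local minimizer.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{A}{ support} vector machine (SVM) balances a wide margin against a
penalty for the samples that violate it \cite{Cortes1995,Steinwart08}. Let
$\{(\bx_i,y_i):i\in\bN_m\}\subseteq\bR^d\times\{-1,1\}$ be a training sample in
which both labels occur, where $\bN_m:=\{1,\dots,m\}$ and repetitions are allowed.
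Let $K(\bx,\bx')=\langle\phi(\bx),\phi(\bx')\rangle$ be a kernel whose feature map
$\phi$ takes values in a Hilbert space $\cF$. Charging the same price $C>0$ for
each violation gives the $\ell_0$-KSVM model
\begin{equation}\label{model}
\min_{\bw\in\cF,\,b\in\bR}\ \cR(\bw,b):=\frac12\|\bw\|^2
+C\sum_{i=1}^m\ell_{0/1}\big(1-y_ih(\bx_i)\big),
\qquad h(\bx):=\langle\bw,\phi(\bx)\rangle+b,
\end{equation}
where $\ell_{0/1}(t)=1$ for $t>0$ and $\ell_{0/1}(t)=0$ otherwise. This loss limits
the influence of outliers \cite{Brooks2011}, but it is nonconvex and discontinuous.

Wang et al.\ \cite{Wang2022} studied the linear kernel through proximal stationary
points. These are defined by a fixed-point equation for the proximal operator of
the loss, with a parameter $\gamma>0$. They proved that such points are local
minimizers, and gave a converse for global minimizers under a rank condition (see
Remark \ref{WangRemark}). For a kernel model without a separate bias, Liu et al.\
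\cite{Liu2022} proved that global minimizers are proximal stationary when
$\gamma<\lambda_{\min}(\bK)$, where $\bK$ is the kernel matrix. More general
objectives are treated in \cite{Zhou2021,ZhangXiu2021}, and multiple kernels in
\cite{ZhuShi2026}. Lin, Yao and Liu \cite[Theorems 3.13 and 3.14]{Lin2023} proved,
with no rank condition, that local minimizers of \eqref{model}, Karush-Kuhn-Tucker
(KKT) points, and points that are proximal stationary for \emph{some} $\gamma$ all
coincide. More recently, Zhang, Xiu and Qi \cite[Lemma 3.2]{Zhang2026} described
the local minimizers as hard-margin classifiers of subsamples.

These results do not provide a value of $\gamma$ that is valid for all data. The
value in \cite{Lin2023} is computed from the unknown solution. The bound
$\lambda_{\min}(\bK)$ is small as soon as two feature vectors are close, and it
vanishes when $\bK$ is singular. The value matters because the alternating
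direction method of multipliers (ADMM) with penalty $\sigma$ can only converge to
points that are stationary for $\gamma=1/\sigma$. If $\sigma$ is too small, every
global minimizer may be excluded.

Convergence of the ADMM is a second issue. The theorems in
\cite{Wang2022,Liu2022,ShiZhu2023,Lin2023} describe the limit of the iterates if it
exists, and the authors of \cite{Wang2022} consider this difficult to improve.
Convergence results for nonconvex ADMM such as \cite{LiPong2015}, and for the
Newton augmented Lagrangian method of \cite{iNALM}, assume a surjective linear map.
They also do not cover the step in \cite{Wang2022,Lin2023} that resets the
multipliers outside the working set to zero.

In this paper we strengthen both the equivalence theorem and the convergence
theorem of \cite{Lin2023}.
\begin{itemize}
\item Theorem \ref{MainThm} is an equivalence for a prescribed $\gamma$. It matches
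$\gamma$ with a radius of optimality, and contains the equivalence of
\cite{Lin2023} as the case of small $\gamma$. Theorem \ref{GlobalThm} deduces a
range of $\gamma$, depending only on $C$ and the class sizes, in which all global
minimizers are stationary. In particular, $\gamma=2/(Cm^2)$ always works. Theorem
\ref{SharpThm} shows that both ranges are exact.
\item Theorem \ref{ConvThm} proves R-linear convergence of the whole sequence
generated by \cite[Algorithm 4.1]{Lin2023}, for every kernel and every sample. The
required penalty is an explicit polynomial. The required dual step-size is very
small: inverse polynomial for a centered kernel, and exponentially small in $m$
otherwise. Centering does not change the model.
\end{itemize}
Both results rest on one feature of \eqref{model}: rescaling a classifier removes a
small violation at a small cost, however badly conditioned the data are. This takes
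the place of the rank assumptions.

Section 2 fixes the notation. Section 3 proves the optimality conditions and their
sharpness. Section 4 analyzes the ADMM, with the longer proofs placed in the
appendices. Section 5 gives examples of cycling, and Section 6 concludes.

\section{The finite-dimensional formulation}

By the representer theorem \cite[Theorem 2.1]{Lin2023}, we may restrict $\bw$ to
$V:={\rm span}\{\phi(\bx_i):i\in\bN_m\}$. Write $\bz=(\bw,b)\in V\times\bR$ and
$\by=(y_1,\dots,y_m)^\top$, and define
\[
(A\bw)_i:=y_i\langle\bw,\phi(\bx_i)\rangle,\qquad B\bz:=A\bw+b\by,\qquad
\bv(\bz):={\bf 1}-B\bz .
\]
We call $v_i(\bz)$ the $i$th \emph{slack}. With
$L_{0/1}(\bu):=\sum_i\ell_{0/1}(u_i)$ we have
$\cR(\bz)=\frac12\|\bw\|^2+CL_{0/1}(\bv(\bz))$. Substituting
$\bw=\sum_ic_i\phi(\bx_i)$ gives the form used in \cite{Lin2023},
\begin{equation}\label{matrixform}
\min_{\bc,b,\bu}\ \frac12\bc^\top\bK\bc+CL_{0/1}(\bu)\quad
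{\rm s.t.}\quad \bu+\diag(\by)\bK\bc+b\by={\bf 1}.
\end{equation}
The map $\bc\mapsto\bw$ is linear and onto $V$, so the local and global minimizers
of the two forms correspond. Moreover, $\bK\bc+\bK\diag(\by)\bl={\bf 0}$ is
equivalent to $\bw+A^*\bl={\bf 0}$, where $A^*$ is the adjoint of $A$. We use the
variable $\bw$ because $\bK$ may be singular.

For $S\subseteq\bN_m$, put $\overline S:=\bN_m\setminus S$ and consider the
hard-margin problem
\begin{equation}\label{hard}
\min_{\bz}\ \tfrac12\|\bw\|^2\quad{\rm s.t.}\quad v_i(\bz)\le0,\ i\in S .
\end{equation}
A feasible quadratic program that is bounded below attains its minimum
\cite{FrankWolfe}. The infimum of $\cR$ is the least of the finitely many numbers
obtained by adding $C|\overline S|$ to the value of \eqref{hard}. Hence $\cR$ always
has a global minimizer.

\section{Optimality of $\ell_0$-KSVM}

Throughout the paper, $t_+:=\max\{t,0\}$, and $\gamma>0$ and $\tau>0$ are linked by
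\[
\tau=\sqrt{2\gamma C}.
\]
The proximal operator
${\rm Prox}_{\gamma CL_{0/1}}(\bet):=\arg\min_{\bu}\{CL_{0/1}(\bu)+\frac1{2\gamma}\|\bu-\bet\|^2\}$
acts coordinatewise \cite{Wang2022}. Its $i$th component contains $\eta_i$ if
$\eta_i\notin(0,\tau)$, contains $0$ if $\eta_i\in[0,\tau]$, and contains nothing
else.

\begin{definition}\label{StatDef}
Suppose that $\bz$ and $\bl\in\bR^m$ satisfy
\begin{equation}\label{stat}
\bw+A^*\bl={\bf 0},\qquad\langle\by,\bl\rangle=0 .
\end{equation}
Then $\bz$ is a KKT point with multiplier $\bl$ if $\lambda_i\le0$ and
$\lambda_iv_i(\bz)=0$ for all $i$. It is $\gamma$-stationary with multiplier $\bl$
if $\bv(\bz)\in{\rm Prox}_{\gamma CL_{0/1}}(\bv(\bz)-\gamma\bl)$, that is, if for
each $i$
\begin{equation}\label{proxcond}
\lambda_i=0\ \mbox{ and }\ v_i(\bz)\notin(0,\tau),\qquad\mbox{or}\qquad
v_i(\bz)=0\ \mbox{ and }\ 0\le-\gamma\lambda_i\le\tau .
\end{equation}
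\end{definition}

The KKT condition is that of \cite{Lin2023} with the subdifferential written out.
In \cite{Lin2023} the tie at $\eta_i=\tau$ is resolved in favor of $0$. By
\eqref{proxcond}, a $\gamma$-stationary point is stationary under that convention
for every $\gamma'<\gamma$. So the proximal stationary points of \cite{Lin2023} are
exactly the points that are $\gamma$-stationary for some $\gamma$.

To measure a radius of optimality, we clip the classifier to $[-1,1]$, as is
customary in SVM theory \cite{Steinwart08}. This amounts to clipping the slacks to
$[0,2]$.

\begin{definition}
With $[t]:=\min\{t_+,2\}$, the clipped distance is the pseudometric
\[
\dist(\bz,\bz'):=\max_{i\in\bN_m}\big|[v_i(\bz)]-[v_i(\bz')]\big| .
\]
\end{definition}

Note that $\dist(\bz,\bz')\le\max_i|h(\bx_i)-h'(\bx_i)|$, where $h$ and $h'$ are
the two classifiers.

\subsection{Multipliers and small slacks}

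Condition \eqref{proxcond} requires that no multiplier be too large and no positive
slack too small. The next two lemmas treat these requirements in turn. The first is
standard (see \cite{Lin2023,Zhang2026} for (i) and \cite{Cortes1995} for the
identity behind (ii)), and we include its short proof.

\begin{lemma}\label{MultLemma}
(i) Every local minimizer of $\cR$ is a KKT point.
(ii) Every multiplier of a KKT point $\bz$ satisfies
$|\lambda_i|\le\frac12\|\bw\|^2$ for all $i$.
\end{lemma}
\begin{proof}
(i) Let $\bz$ be a local minimizer and $S:=\{i:v_i(\bz)\le0\}$. No feasible point
of \eqref{hard} has more violations than $\bz$, so $\bz$ is a local minimizer of
\eqref{hard}. The constraints are affine, so Lagrange multipliers exist. Extend
them by zero on $\overline S$.

(ii) By \eqref{stat} and complementarity,
$\|\bw\|^2=-\langle\bl,B\bz\rangle=\sum_i|\lambda_i|$. Since
$\langle\by,\bl\rangle=0$, each class contributes half of this sum.
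\end{proof}

\begin{lemma}\label{StretchLemma}
Suppose that $v_i(\bz)=t\in(0,2)$. Put $\omega:=2/(2-t)$ and
$\bz':=(\omega\bw,\ \omega b+(\omega-1)y_i)$. Then
\[
\dist(\bz,\bz')\le t\qquad\mbox{and}\qquad
\cR(\bz')\le\cR(\bz)+\tfrac12(\omega^2-1)\|\bw\|^2-C .
\]
\end{lemma}
\begin{proof}
Direct substitution gives
\[
v_j(\bz')=\omega v_j(\bz)\ \mbox{ if }y_j=-y_i,\qquad
2-v_j(\bz')=\omega\big(2-v_j(\bz)\big)\ \mbox{ if }y_j=y_i .
\]
As $\omega>1$, nonpositive slacks stay nonpositive. Also $v_i(\bz')=0$, which
proves the second inequality. The difference $[\omega r]-[r]$ equals $(\omega-1)r$
on $[0,2-t]$, equals $2-r$ on $[2-t,2]$, and vanishes elsewhere. It therefore lies
in $[0,t]$. Since $[2-r]=2-[r]$, this bounds the change of the clipped slacks in
both classes.
\end{proof}

\subsection{First-order optimality conditions}

For $s\ge0$ define
\begin{equation}\label{taustar}
\tau_*(s):=2\Big(1-\sqrt{\frac{s}{s+1}}\Big)=\frac{2}{s+1+\sqrt{s(s+1)}} .
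\end{equation}
The second expression shows that $\frac1{s+1}<\tau_*(s)\le\frac2{s+1}$ and
$s\tau_*(s)<1$.

\begin{theorem}\label{MainThm}
Let $\bz^*=(\bw^*,b^*)$ satisfy $\frac12\|\bw^*\|^2\le Cs$, and let
$\tau=\sqrt{2\gamma C}\le\tau_*(s)$. The following are equivalent.
\begin{itemize}
\item[(a)] $\bz^*$ is $\gamma$-stationary.
\item[(b)] $\bz^*$ is a KKT point and has no slack in $(0,\tau)$.
\item[(c)] $\cR(\bz)\ge\cR(\bz^*)$ whenever $\dist(\bz,\bz^*)<\tau$.
\end{itemize}
When they hold, every KKT multiplier is a multiplier in (a), and
$\cR(\bz)\ge\cR(\bz^*)+\frac12\|\bw-\bw^*\|^2$ for all $\bz$ as in (c).
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b) is immediate from \eqref{proxcond}.

(b)$\Rightarrow$(a). By Lemma \ref{MultLemma}(ii), any KKT multiplier satisfies
$\gamma|\lambda_i|\le\gamma Cs=s\tau^2/2\le\tau$. Hence \eqref{proxcond} holds.

(b)$\Rightarrow$(c). Let $\dist(\bz,\bz^*)<\tau$, and recall that $\tau\le2$. Each
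positive slack of $\bz^*$ is at least $\tau$, so it remains positive at $\bz$. Let
$J:=\{i:v_i(\bz^*)\le0<v_i(\bz)\}$ be the set of new violations. For $i\in J$ we
have $v_i(\bz)<\tau$. By \eqref{stat}, complementarity and Lemma
\ref{MultLemma}(ii),
\[
\langle\bw^*,\bw-\bw^*\rangle=-\langle\bl,B\bz-B\bz^*\rangle
=\langle\bl,\bv(\bz)\rangle\ge-Cs\tau|J| .
\]
Therefore
$\cR(\bz)-\cR(\bz^*)\ge\frac12\|\bw-\bw^*\|^2+C(1-s\tau)|J|$, and $s\tau<1$.

(c)$\Rightarrow$(b). The clipped distance is continuous, so $\bz^*$ is a local
minimizer and hence a KKT point. Suppose that it has a slack $t\in(0,\tau)$. Since
$t<\tau_*(s)$, the number $\omega=2/(2-t)$ satisfies $s\omega^2<s+1$. Lemma
\ref{StretchLemma} gives $\bz'$ with $\dist(\bz',\bz^*)<\tau$ and
$\cR(\bz')\le\cR(\bz^*)+C(s\omega^2-s-1)<\cR(\bz^*)$. This contradicts (c).
\end{proof}

\begin{remark}
A KKT point satisfies (b) for all small $\tau$, and a local minimizer is a KKT
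point by Lemma \ref{MultLemma}(i). Taking $\tau$ small therefore recovers
\cite[Theorems 3.13 and 3.14]{Lin2023}.
\end{remark}

For global minimizers, $s$ can be bounded without solving the problem.

\begin{theorem}\label{GlobalThm}
Let $n$ be the size of the smaller class. For every kernel and every sample, every
global minimizer of \eqref{model} is $\gamma$-stationary for all
\[
0<\gamma\le\gamma_n:=\frac2C\Big(1-\sqrt{1-\frac1n}\Big)^2 .
\]
Moreover, $\gamma_n>\frac1{2Cn^2}\ge\frac2{Cm^2}$.
\end{theorem}
\begin{proof}
The condition $\gamma\le\gamma_n$ means $\tau\le\tau_*(n-1)$, and
$\frac1n<\tau_*(n-1)\le\frac2n$. This gives the last assertion. Let $\bz^*$ be a
global minimizer. One of the constant classifiers $h=\pm1$ has objective value
$Cn$, so $\cR(\bz^*)\le Cn$. If $\bz^*$ has a positive slack, then
$\frac12\|\bw^*\|^2\le C(n-1)$, and Theorem \ref{MainThm} applies with $s=n-1$.
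Otherwise, Lemma \ref{MultLemma} gives a KKT multiplier with
$\gamma|\lambda_i|\le n\tau^2/2\le\tau$, and \eqref{proxcond} holds.
\end{proof}

\subsection{Sharpness}

\begin{theorem}\label{SharpThm}
Let $s>0$ and $\tau>\tau_*(s)$, and prescribe two class sizes larger than $s+1$.
For the linear kernel and every $C>0$, there is a sample in $\bR$ with these class
sizes whose global minimizer is unique, satisfies $\frac12\|\bw^*\|^2=Cs$, and has
a slack in $(0,\tau)$. The same holds for the Gaussian kernel $e^{-\rho(x-x')^2}$
and all sufficiently large $C$.

Consequently, $\tau_*(s)$ cannot be increased in Theorem \ref{MainThm} for any
$s>0$, and $\gamma_n$ cannot be increased in Theorem \ref{GlobalThm} for any
$n\ge2$.
\end{theorem}
\begin{proof}
Choose $\theta>0$ with $1-\tau/2<\theta<\sqrt{s/(s+1)}$. Place all negative samples
at $0$, one positive sample at $\theta\delta$, and the other positive samples at
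$\delta$. Put $f:=\phi(\delta)-\phi(0)$ and $f':=\phi(\theta\delta)-\phi(0)$, and
choose $\delta>0$ so that $2/\|f\|^2=Cs$.

For the linear kernel, both $\|f'\|/\|f\|$ and $\langle f,f'\rangle/\|f\|^2$ equal
$\theta$. For the Gaussian kernel, $\delta$ exists when $Cs>1$ and tends to $0$ as
$C\to\infty$. Both ratios then tend to $\theta$, because
\[
\langle\phi(t\delta)-\phi(0),\phi(t'\delta)-\phi(0)\rangle
=2\rho tt'\delta^2+O(\delta^4).
\]
So in either case we may assume that
\begin{equation}\label{sharpcond}
\frac2{\|f'\|^2}>C(s+1),\qquad 2-\frac{2\langle f,f'\rangle}{\|f\|^2}<\tau .
\end{equation}

A classifier that violates the margin on a whole class costs more than $C(s+1)$.
Any other classifier has $h(0)\le-1$, and has $h(\theta\delta)\ge1$ or
$h(\delta)\ge1$. If $h(\theta\delta)\ge1$, then $\langle\bw,f'\rangle\ge2$, and the
cost exceeds $C(s+1)$ by \eqref{sharpcond}. In the remaining case
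$\langle\bw,f\rangle\ge2$ and there is one violation, so the cost is at least
$C(s+1)$. Equality forces $\bw=2f/\|f\|^2$ and $h(0)=-1$.

This classifier has $h(\delta)=1$ and $\frac12\|\bw\|^2=Cs$, so its cost is at most
$C(s+1)$. It is thus the unique global minimizer, and it falls under the remaining
case. Its slack at $\theta\delta$ is therefore positive. This slack equals
$2-2\langle f,f'\rangle/\|f\|^2<\tau$.

The minimizer satisfies (c) of Theorem \ref{MainThm} but neither (a) nor (b).
Finally, if $\gamma>\gamma_n$ and $n\ge2$, then $\tau>\tau_*(s)$ for some
$s\in(0,n-1)$ by continuity, and the construction applies.
\end{proof}

\begin{remark}\label{WangRemark}
For the linear kernel and $B$ of full column rank, \cite[Theorem 3.2(i)]{Wang2022}
states that a global minimizer is proximal stationary with $0<\gamma<1/\lambda_H$.
For inputs in $\bR$ with mean $\bar x$, the constant defined there is
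$1/\lambda_H=\sum_i(x_i-\bar x)^2$. In the example above, with $s<n-1$, this is at
least $(n-1)\delta^2/2=(n-1)/(Cs)>1/C$, whereas $\gamma_n<1/(5C)$ for $n\ge2$. So
that statement cannot hold for every $\gamma$ in its range. The bound
$\lambda_{\min}(\bK)$ of \cite{Liu2022} is not affected, and it exceeds $\gamma_n$
when $\bK$ is far from singular.
\end{remark}

\section{ADMM algorithm}

In this section we write the algorithm of \cite{Lin2023} in scaled variables,
relate it to a family of convex functions, and prove that it converges.

\subsection{ADMM for $\ell_0$-KSVM}

Let $\sigma>0$ be the penalty, $\iota\in(0,1]$ the dual step-size, and
$\gamma:=1/\sigma$. One iteration of \cite[Algorithm 4.1]{Lin2023} minimizes the
augmented Lagrangian
\[
\tfrac12\|\bw\|^2+CL_{0/1}(\bu)+\langle\bl,\bu-\bv(\bz)\rangle
+\tfrac\sigma2\|\bu-\bv(\bz)\|^2
\]
over $\bu$, $\bw$ and $b$ in turn. It then takes a multiplier step on the working
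set $\Gamma_k$ and resets the other multipliers to zero. Put
\[
\bmu^k:=-\gamma\bl^k,\qquad\bv^k:=\bv(\bz^k),\qquad\bet^k:=\bv^k+\bmu^k,\qquad
\Gamma_k:=\{i:0<\eta_i^k\le\tau\},
\]
and let $\bp^k$ equal $\bet^k$ on $\Gamma_k$ and zero elsewhere. The iteration is
\begin{equation}\label{admm}
\bu^{k+1}=\bet^k-\bp^k,\qquad\bz^{k+1}=\bz^k+\Delta^k,\qquad
\mu_i^{k+1}=\begin{cases}\mu_i^k+\iota v_i^{k+1},&i\in\Gamma_k,\\
0,&i\notin\Gamma_k,\end{cases}
\end{equation}
where $\Delta^k=(\Delta\bw,\Delta b)$ is the unique solution of
\begin{equation}\label{step}
\gamma(\bw+\Delta\bw)=A^*(\bp-A\Delta\bw),\qquad
m\,\Delta b=\langle\by,\bp-A\Delta\bw\rangle
\end{equation}
for $(\bw,\bp)=(\bw^k,\bp^k)$. Indeed, once $\bu^{k+1}$ is fixed, $\gamma$ times
the augmented Lagrangian equals
$\frac\gamma2\|\bw\|^2+\frac12\|B(\bz-\bz^k)-\bp^k\|^2$ up to a constant.

We call the kernel \emph{centered} if $\sum_i\phi(\bx_i)=0$. Subtracting the sample
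mean from $\phi$ centers any kernel. This leaves \eqref{model} unchanged apart from
a shift of $b$, although it changes the iterates.

\subsection{A convex model of one iteration}

Set
\[
\kappa^2:=\max_iK(\bx_i,\bx_i),\qquad H:=\sqrt{32m(1+\sigma\kappa^2)},\qquad
N(\bz):=\big(\gamma\|\bw\|^2+\|A\bw\|^2+mb^2\big)^{1/2}.
\]
Then $N$ is a Euclidean norm on $V\times\bR$, and $\|B\bz\|\le2N(\bz)$. For
$S\subseteq\bN_m$, let $\bp_S(\bz,\bmu)\in\bR^m$ equal $(\bv(\bz)+\bmu)_+$ on $S$
and zero on $\overline S$. Define
\[
\Phi_S(\bz,\bmu):=\tfrac\gamma2\|\bw\|^2+\tfrac12\|\bp_S(\bz,\bmu)\|^2,\qquad
\Psi_S(\bmu):=\inf_{\bz}\Phi_S(\bz,\bmu).
\]
Let $\Delta(\bz,\bmu)$ solve \eqref{step} with $\bp=\bp_S(\bz,\bmu)$. Suppressing
$S$, we measure the length of the step and the gap to the minimum by
\[
g(\bz,\bmu):=N(\Delta(\bz,\bmu)),\qquad
a(\bz,\bmu):=\sqrt{2\big(\Phi_S(\bz,\bmu)-\Psi_S(\bmu)\big)} .
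\]

\begin{lemma}\label{ModelLemma}
Fix $S$, $\bz$ and $\bmu$, and write $\bp,\Delta,g,a$ for the values at
$(\bz,\bmu)$.
\begin{itemize}
\item[(i)] $\Phi_S(\bz+\Delta,\bmu)\le\Phi_S(\bz,\bmu)-\frac12g^2$, and
$|\langle\bp,B\bz'\rangle-\gamma\langle\bw,\bw'\rangle|\le2gN(\bz')$ for all
$\bz'=(\bw',b')$.
\item[(ii)] The infimum $\Psi_S(\bmu)$ is attained, and $\bp_S(\cdot,\bmu)$ has the
same value $\bar\bp(\bmu)$ at all minimizers. Moreover,
$\|\bp-\bar\bp(\bmu)\|\le a$ and $g\le a\le Hg$.
\item[(iii)] For all $\bmu'$, we have $a(\bz,\bmu')\le a+\|\bmu'-\bmu\|$ and
\[
0\le\Psi_S(\bmu')-\Psi_S(\bmu)-\langle\bar\bp(\bmu),\bmu'-\bmu\rangle
\le\tfrac12\|\bmu'-\bmu\|^2 .
\]
\item[(iv)] If the kernel is centered, then
$g(\bz+\Delta,\bmu')\le g+\|\bmu'-\bmu\|$ for all $\bmu'$.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{AppA}. The bounds on $\Psi_S$ express the classical
smoothness of the augmented dual function \cite{Rockafellar1973}.

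To apply the lemma to \eqref{admm}, let $S_k:=\{i:\eta_i^k\le\tau\}$. Let $\bnu^k$
equal $\bmu^k$ on $\Gamma_k$ and zero elsewhere, so that $\bnu^k$ is the multiplier
after the reset. Put $\bnu^{-1}:={\bf 0}$, $g_k:=N(\Delta^k)$ and
\[
E_k:=\tfrac\gamma2\|\bw^k\|^2+\tfrac12\|\bp^k\|^2+\tfrac{\tau^2}2|\overline{S_k}| .
\]
The next lemma shows that the reset does not affect the primal step, and that $E_k$
is almost decreasing.

\begin{lemma}\label{ResetLemma}
Let $\bl^0={\bf 0}$ and $\theta:=\iota/(1+\iota)$. For all $k\ge0$:
\begin{itemize}
\item[(i)] ${\bf 0}\le\bnu^k\le(1-\theta)\bnu^{k-1}+\theta\bp^k$ componentwise, and
hence $\bnu^k\le\tau{\bf 1}$;
\item[(ii)] $\bp^k=\bp_{S_k}(\bz^k,\bmu^k)=\bp_{S_k}(\bz^k,\bnu^k)$;
\item[(iii)] $E_{k+1}\le E_k-\frac12g_k^2+\iota m\tau^2$, and
$E_0\le\gamma\cR(\bz^0)$.
\end{itemize}
\end{lemma}
\begin{proof}
The first equality in (ii) holds by definition. We prove (i) and the second
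equality by induction on $k$. If $k=0$ or $i\notin\Gamma_{k-1}$, then
$\mu_i^k=\nu_i^k=0$, and both claims hold in coordinate $i$. If $i\in\Gamma_{k-1}$,
then
\[
\mu_i^k=\nu_i^{k-1}+\iota v_i^k,\qquad\eta_i^k=\nu_i^{k-1}+(1+\iota)v_i^k .
\]
For $i\in\Gamma_k$ this gives $\nu_i^k=\mu_i^k=(1-\theta)\nu_i^{k-1}+\theta p_i^k$.
For $i\notin\Gamma_k$ we have $\nu_i^k=0$. If in addition $i\in S_k$, then
$\eta_i^k\le0$, so $v_i^k\le0$ and $(v_i^k+\nu_i^k)_+=0=p_i^k$.

For (iii), let $\psi(t):=\frac12\min\{t_+,\tau\}^2$, which is nondecreasing and
$\tau$-Lipschitz. Then $E_k=\frac\gamma2\|\bw^k\|^2+\sum_i\psi(\eta_i^k)$. The bound
on $E_0$ follows from $\psi\le\gamma C\ell_{0/1}$. Next, $\eta_i^{k+1}$ equals
$v_i^{k+1}+\nu_i^k$ plus either $0$ or $\iota v_i^{k+1}$. The extra term does not
increase $\psi$ if $v_i^{k+1}\le0$ or $v_i^{k+1}\ge\tau$, and otherwise it
increases $\psi$ by at most $\iota\tau^2$. Thus
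\[
E_{k+1}\le\Phi_{S_k}(\bz^{k+1},\bnu^k)+\tfrac{\tau^2}2|\overline{S_k}|+\iota m\tau^2 .
\]
Now apply (ii) and Lemma \ref{ModelLemma}(i).
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{ConvThm}
Let the kernel, the sample and $\bz^0$ be arbitrary. Let $\bl^0={\bf 0}$ and
$s\ge1+\cR(\bz^0)/C$. With $\Theta:=\sigma/C+\sigma\kappa^2$, suppose that
\begin{equation}\label{params}
\sigma\ge1250\,Cms^2(1+C\kappa^2s),\qquad
0<\iota\le\begin{cases}\Theta^{-17},&\mbox{if the kernel is centered},\\
\Theta^{-2m-15},&\mbox{otherwise}.\end{cases}
\end{equation}
Then $(\bz^k,\bu^k,\bl^k)$ converges R-linearly to a point
$(\bz^*,\bv(\bz^*),\bl^*)$. The point $\bz^*$ is $\frac1\sigma$-stationary with
multiplier $\bl^*$, it minimizes $\cR$ on
$\{\bz:\dist(\bz,\bz^*)<\sqrt{2C/\sigma}\}$, and $\cR(\bz^*)\le\cR(\bz^0)$.
\end{theorem}

The proof rests on two propositions, proved in Appendices \ref{AppB} and
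\ref{AppC}. The first shows that the nonconvexity acts only finitely often. The
idea is that, by rescaling, a slack near $\tau$ forces a long primal step.

\begin{proposition}\label{FiniteProp}
Under the assumptions of Theorem \ref{ConvThm}, there are at most $\sigma/(4Cs)$
indices $k$ with $S_{k+1}\ne S_k$. Moreover, either $S_k=S_0$ for all $k$, or
$E_k\le E_0$ for all large $k$.
\end{proposition}

Once $S_k$ is constant, the underlying problem is convex, although $\Gamma_k$ may
keep changing. Here we follow the idea of Hong and Luo \cite{HongLuo2017} of
combining a small dual step with a dual error bound. The resets are not small
steps, and they need a separate argument.

\begin{proposition}\label{TailProp}
Under the assumptions of Theorem \ref{ConvThm}, suppose that $S_k=S$ for all
$k\ge k_0$. Then $\bz^k$, $\bp^k$ and $\bmu^k$ converge R-linearly, and $\bp^k$ and
$\bmu^k$ have the same limit.
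\end{proposition}

\begin{proof}[Proof of Theorem \ref{ConvThm}]
By the two propositions, $S_k=S$ for large $k$, and $\bz^k\to\bz^*$ and
$\bp^k,\bmu^k\to\bp^*$ R-linearly. Hence $\bl^k\to\bl^*:=-\sigma\bp^*$ and
$\bu^k\to\bv(\bz^*)$ R-linearly.

Since $\Delta^k\to0$, equations \eqref{step} yield \eqref{stat}. Lemma
\ref{ResetLemma}(ii) gives $\bp^*=\bp_S(\bz^*,\bp^*)$. So for $i\in S$ we have
$p_i^*\ge0$, $v_i(\bz^*)\le0$ and $p_i^*v_i(\bz^*)=0$. For $i\notin S$ we have
$p_i^*=0$ and $v_i(\bz^*)=\lim_k\eta_i^k\ge\tau$. Thus $\bz^*$ solves \eqref{hard}
and satisfies (b) of Theorem \ref{MainThm}, and
$\cR(\bz^*)=\frac12\|\bw^*\|^2+C|\overline S|$.

We next compare $\cR(\bz^*)$ with $\cR(\bz^0)$. If $E_k\le E_0$ for large $k$, then
$\gamma\cR(\bz^*)\le\lim_kE_k\le\gamma\cR(\bz^0)$. Otherwise
$S=S_0=\{i:v_i^0\le\tau\}$. If $\bz^0$ has no slack in $(0,\tau]$, it is feasible
for \eqref{hard}, and $\cR(\bz^*)\le\cR(\bz^0)$. If it has such a slack, then
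$\cR(\bz^0)\ge\frac12\|\bw^0\|^2+C|\overline S|+C$, and $\bz^0/(1-\tau)$ is feasible
for \eqref{hard}. By \eqref{params} we have $\tau\le1/(35s)$, so
\[
\tfrac12\|\bw^*\|^2\le\tfrac12(1+3\tau)\|\bw^0\|^2\le\tfrac12\|\bw^0\|^2+C .
\]
Hence $\cR(\bz^*)\le\cR(\bz^0)$ in all cases.

In particular, $\frac12\|\bw^*\|^2\le Cs$. Since $\tau\le\frac1{s+1}<\tau_*(s)$,
Theorem \ref{MainThm} gives the remaining claims.
\end{proof}

\begin{remark}
If $\bz^0$ is no worse than the best constant classifier, one may take $s=n+1$. For
the Gaussian kernel, $\kappa=1$, so \eqref{params} then depends only on $C$ and the
class sizes. The factor in the linear rate may depend on the data. If $\bK$ is
singular, the coefficient vector in \eqref{matrixform} is not determined by $\bw$.
The choice
$\bc^{k+1}=(\gamma I+\bK)^{-1}\diag(\by)({\bf 1}-\bu^{k+1}-b^k\by-\gamma\bl^k)$
always solves the subproblem, and with it $\bc^k$ converges R-linearly too.
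\end{remark}

\section{Examples of cycling}

Theorem 4.2 of \cite{Lin2023} concerns a limit point of the iterates, and its proof
applies when the whole sequence converges. The next result shows that it does not
extend to accumulation points. It covers the value $\iota=1$ used in the
experiments of \cite{Lin2023}, as well as all small values of $\iota$.

\begin{theorem}\label{CycleThm}
Let $\sigma\ge8C$, and let $\iota=1$ or $0<\iota<\tau$. There are a two-point
sample with a centered linear kernel, and a start with $\bl^0={\bf 0}$, for which
the iterates are eventually periodic and no accumulation point is a local
minimizer. The number $s:=1+\cR(\bz^0)/C$ satisfies $\sigma\ge Cs^2/11$ and
$C\kappa^2s\le9/4$.
\end{theorem}
\begin{proof}
Note that $\tau\le\frac12$. Take the inputs $\pm\delta$ with labels $\pm1$, and put
$\beta:=\gamma/(2\delta^2)$ and $\chi:=1/(1+\beta)$. Any $\beta>0$ can be obtained
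by choosing $\delta$. Start with $b^0=0$ and common slack $v^0\in(0,\tau]$. By
symmetry, $b^k=0$ and the two coordinates of each vector agree for all $k$.
Equations \eqref{step} become
\[
1-v^{k+1}=\chi(1-v^k+p^k).
\]
Call a state \emph{initial} if $\mu=0$ and $v\in(0,\tau]$. Every initial state is
followed by the same state $v=1-\chi$, $\mu=\iota(1-\chi)$. So the iterates are
eventually periodic if they return to an initial state.

Case 1: $\iota=1$. Choose $\sqrt{1-\tau}<\chi<1-\tau/2$. Then
$\eta^1=2(1-\chi)>\tau$. The next state has $\mu=0$ and $v=1-\chi^2\in(0,\tau)$, so
it is initial.

Case 2: $\iota<\tau$. Choose $\beta\in(\tau,\frac32\tau)$ so close to $\tau$ that
\begin{equation}\label{betachoice}
\frac\beta{1+\beta}+\frac{\beta-\tau}{\beta-\iota}<\tau .
\end{equation}
As long as $\eta^0,\dots,\eta^{k}\in(0,\tau]$, induction gives
\[
v^{k+1}=\chi(\beta-\mu^k)=\chi\beta(1-\iota\chi)^k,\qquad
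\eta^{k+1}=\beta-(\beta-\iota)v^{k+1}>0 .
\]
Since $\beta>\tau$, there is a first index $j$ with $\eta^j>\tau$, and then
$v^j<(\beta-\tau)/(\beta-\iota)$. The next state has $\mu=0$ and
$v=1-\chi+\chi v^j$. It is initial by \eqref{betachoice}.

In both cases every iterate has $0<v^k<1$. So both samples violate the margin and
$\bw^k\ne0$, and shrinking $\bw^k$ lowers $\cR$. Hence no point of the cycle is a
local minimizer.

Finally, $\frac12\tau<\beta<\frac32\tau$ in both cases, and
$\frac12\|\bw^0\|^2\le1/(2\delta^2)=2C\beta/\tau^2$. Thus
$s\le3+3/\tau\le9/(2\tau)$. The two bounds follow from $\sigma=2C/\tau^2$ and
$C\kappa^2=\tau^2/(4\beta)$.
\end{proof}

In these examples the lower bound on $\sigma$ in \eqref{params} is at most
$8125\,Cs^2$. For them, it is therefore sharp up to an absolute constant. In
particular, the factor $Cs^2$ cannot be replaced by one of lower order in $s$,
however small the dual step-size is.

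\section{Conclusion}

We have matched the proximal parameter of $\ell_0$-KSVM with a radius of
optimality, and have found the largest parameter for which global minimizers are
stationary on all data with given class sizes. We have also proved convergence of
the working-set ADMM of \cite{Lin2023} with no assumption on the kernel matrix, and
have shown that a condition on the penalty is necessary. Our bounds on the dual
step-size are not optimized and are far below the values used in practice. We do
not know whether convergence holds for $\iota=1$ under a penalty bound like that in
\eqref{params}.

\appendices

\section{Proof of Lemma \ref{ModelLemma}}\label{AppA}

We omit the subscript $S$ from $\Phi$ and $\Psi$.

(i) For every $\bz'$,
\begin{equation}\label{major}
\Phi(\bz+\bz',\bmu)\le\tfrac\gamma2\|\bw+\bw'\|^2+\tfrac12\|\bp-B\bz'\|^2,
\end{equation}
with equality at $\bz'=0$. Starting from $\bz'=0$, equations \eqref{step} minimize
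the right side first over $\bw'$ and then over $b'$. The two minimizations lower it
by $\frac12(\gamma\|\Delta\bw\|^2+\|A\Delta\bw\|^2)$ and $\frac m2(\Delta b)^2$,
whose sum is $\frac12g^2$. Equations \eqref{step} also give
\begin{equation}\label{gradid}
\langle\bp,B\bz'\rangle-\gamma\langle\bw,\bw'\rangle
=\langle\Delta,\bz'\rangle_N+b'\langle\by,A\Delta\bw\rangle,
\end{equation}
where $\langle\cdot,\cdot\rangle_N$ is the inner product of $N$. Each term on the
right is at most $gN(\bz')$ in absolute value. Note that the left side is minus the
derivative of $\Phi(\cdot,\bmu)$ at $\bz$ in the direction $\bz'$.

(ii) Minimizing $\Phi(\cdot,\bmu)$ amounts to minimizing
$\frac\gamma2\|\bw\|^2+\frac12\sum_{i\in S}t_i^2$ subject to
$t_i\ge v_i(\bz)+\mu_i$. This quadratic program has a solution. Let
$\bar\bz=(\bar\bw,\bar b)$ be a minimizer and $\bar\bp:=\bp_S(\bar\bz,\bmu)$. For
real $t$ and $r$,
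\[
\tfrac12t_+^2-\tfrac12r_+^2-r_+(t-r)\ge\tfrac12(t_+-r_+)^2 .
\]
Since the gradient vanishes at $\bar\bz$, it follows that
\begin{equation}\label{growth}
\gamma\|\bw-\bar\bw\|^2+\|\bp-\bar\bp\|^2\le a^2 .
\end{equation}
In particular, $\bar\bw$ and $\bar\bp$ are unique. The bound $g\le a$ follows from
(i).

To prove $a\le Hg$, choose the optimal $\bar b$ nearest to $b$. Suppose that
$\bar b\ne b$. We claim that some $j\in S$ has $y_j={\rm sign}(\bar b-b)$ and
$v_j(\bar\bz)+\mu_j\ge0$. If not, moving $\bar b$ slightly toward $b$ would increase
no component of $\bar\bp$, and would give a nearer minimizer. For such a $j$,
\[
p_j-\bar p_j\ge v_j(\bz)-v_j(\bar\bz)\ge|b-\bar b|-\kappa\|\bw-\bar\bw\| .
\]
By \eqref{growth} and the Cauchy-Schwarz inequality,
$(b-\bar b)^2\le(1+\sigma\kappa^2)a^2$. This also holds if $\bar b=b$. Hence
\[
N(\bz-\bar\bz)^2\le a^2+m\sigma\kappa^2a^2+m(1+\sigma\kappa^2)a^2\le H^2a^2/16 .
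\]
By convexity and (i), $\frac12a^2\le2gN(\bz-\bar\bz)\le\frac12Hga$.

(iii) The function $\Phi$ is jointly convex, and its gradient at $(\bar\bz,\bmu)$
is $(0,\bar\bp)$. This gives the lower bound for $\Psi(\bmu')$. For every $\bz$,
\[
\Phi(\bz,\bmu')\le\Phi(\bz,\bmu)+\langle\bp_S(\bz,\bmu),\bmu'-\bmu\rangle
+\tfrac12\|\bmu'-\bmu\|^2 .
\]
Taking $\bz=\bar\bz$ gives the upper bound. For general $\bz$, subtracting the
lower bound for $\Psi(\bmu')$ gives
\[
a(\bz,\bmu')^2\le a^2+2\langle\bp-\bar\bp,\bmu'-\bmu\rangle+\|\bmu'-\bmu\|^2
\le(a+\|\bmu'-\bmu\|)^2 .
\]

(iv) For a centered kernel, $A^*\by=0$, so
$N(\bz')^2=\gamma\|\bw'\|^2+\|B\bz'\|^2$. By \eqref{gradid}, $-\Delta$ is the
gradient of $\Phi(\cdot,\bmu)$ for the inner product
$\langle\cdot,\cdot\rangle_N$. By \eqref{major}, this convex function is $1$-smooth
in the norm $N$. The gradient step $\bz\mapsto\bz+\Delta(\bz,\bmu)$ is therefore
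nonexpansive. Applying this to $\bz$ and $\bz+\Delta$ gives
$g(\bz+\Delta,\bmu)\le g$. Finally, $\bp_S$ is $1$-Lipschitz in $\bmu$ and
$\|B\bz'\|\le N(\bz')$. So by \eqref{gradid}, $\Delta$ is $1$-Lipschitz in $\bmu$
with respect to $N$. \qed

\section{Proof of Proposition \ref{FiniteProp}}\label{AppB}

Put $\varepsilon:=s\tau^2$ and $Z:=5\sqrt{m(1+C\kappa^2s)}>7$. The bound on
$\sigma$ in \eqref{params} is equivalent to
\begin{equation}\label{Zcond}
5Z\varepsilon\le\tau .
\end{equation}
We also use the following consequences of \eqref{params}:
\[
s\tau\le\tfrac1{35},\qquad\varepsilon+2m\tau^2\le1,\qquad\Theta\ge2500,\qquad
\max\{Z,H,1/\varepsilon\}\le\Theta,\qquad\iota\le\Theta^{-12}.
\]
Call an index $j$ \emph{quiet} if $g_j\le3\varepsilon$. We prove by induction that
$E_k\le\varepsilon/2$ for all $k$. This holds for $k=0$, since
$E_0\le\gamma\cR(\bz^0)\le(s-1)\tau^2/2$. Assume that $E_j\le\varepsilon/2$ for all
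$j\le k$. Then $\gamma\|\bw^j\|^2\le\varepsilon$, that is, $\|\bw^j\|^2\le2Cs$, for
these $j$.

\medskip\noindent\emph{Step 1: for $j\le k$,}
\begin{equation}\label{force}
\|\bp^j\|\le1.1(\varepsilon+Zg_j).
\end{equation}
We may assume that $\Gamma_j\ne\emptyset$. For $i\in\Gamma_j$, Lemma
\ref{ResetLemma}(i) gives
$(B\bz^j)_i=1-p_i^j+\nu_i^j\in[1-\tau,1+\tau]$. Hence
$|b^j|\le1+\tau+\kappa\|\bw^j\|$, and
\[
N(\bz^j)^2\le\varepsilon+m\big(2(1+\tau)^2+3\kappa^2\|\bw^j\|^2\big)
\le6m(1+C\kappa^2s)\le Z^2/4 .
\]
Apply Lemma \ref{ModelLemma}(i) in the rescaling direction $\bz'=\bz^j$. This gives
$(1-\tau)\|\bp^j\|_1\le\langle\bp^j,B\bz^j\rangle\le\varepsilon+Zg_j$, and
\eqref{force} follows.

\medskip\noindent\emph{Step 2: $\|\bnu^j\|\le1.5\varepsilon$ for $j\le k$.}
The weights $\omega_t:=\theta(1-\theta)^{j-t}$, $0\le t\le j$, increase with $t$
and have sum at most $1$. Summation by parts, with $E_t\le\varepsilon/2$ for
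$t\le j$ and $E_{j+1}\ge0$, gives
$\sum_t\omega_t(E_t-E_{t+1})\le\omega_j\varepsilon/2\le\iota\varepsilon/2$. So
Lemma \ref{ResetLemma}(iii) yields
$\sum_t\omega_tg_t^2\le\iota(\varepsilon+2m\tau^2)\le\iota$. By Lemma
\ref{ResetLemma}(i), \eqref{force} and the Cauchy-Schwarz inequality,
\[
\|\bnu^j\|\le\sum_t\omega_t\|\bp^t\|\le1.1\big(\varepsilon+Z\sqrt\iota\big)
\le1.5\varepsilon .
\]

\medskip\noindent\emph{Step 3: if $j+1\le k$ and both $j$ and $j+1$ are quiet, then
$S_j=S_{j+1}$.}
Let $\{t,t'\}=\{j,j+1\}$ and $i\in S_{t'}$. Lemma \ref{ResetLemma}(i) and (ii) give
$v_i^{t'}\le p_i^{t'}$. Hence
$(v_i^t)_+\le p_i^{t'}+2g_j\le(7.1+3.3Z)\varepsilon$ by \eqref{force}. By
\eqref{admm}, Step 2 and \eqref{Zcond},
\[
\eta_i^t\le\nu_i^{t-1}+(1+\iota)(v_i^t)_+
\le1.5\varepsilon+1.1(7.1+3.3Z)\varepsilon\le5Z\varepsilon\le\tau .
\]
So $i\in S_t$.

\medskip\noindent\emph{Step 4: if $t\le l\le k$ and all of $t,\dots,l$ are quiet,
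then $E_{l+1}\le E_t+2\varepsilon^2$.}
Let $T_0:=\lceil\iota^{-1/2}\rceil$. Over at most $T_0$ steps, the energy rises by
at most $T_0\iota m\tau^2\le\sqrt\iota\le0.1\varepsilon^2$. So we may assume that
$l-t+1>T_0$. Sum Lemma \ref{ResetLemma}(iii) over $l-T_0+1,\dots,l$. One of these
indices, say $j$, must satisfy
\[
g_j^2\le\varepsilon/T_0+2\iota m\tau^2\le\sqrt\iota\le\Theta^{-6}.
\]
Thus $Hg_j$ and $Zg_j$ are at most $\varepsilon/100$.

By Step 3, $S_t=S_j=:S$. Lemma \ref{ModelLemma}(ii) and \eqref{force} give
$a(\bz^j,\bnu^j)\le\varepsilon/100$ and $\|\bar\bp(\bnu^j)\|\le1.2\varepsilon$. The
vectors $\bar\bp(\bnu^j)$ and $\bnu^t$ are nonnegative, so Lemma
\ref{ModelLemma}(iii) and Step 2 give
\[
\Psi_S(\bnu^j)-\Psi_S(\bnu^t)\le\langle\bar\bp(\bnu^j),\bnu^j-\bnu^t\rangle
\le\langle\bar\bp(\bnu^j),\bnu^j\rangle\le1.8\varepsilon^2 .
\]
Consequently,
\[
E_j-E_t=\Phi_S(\bz^j,\bnu^j)-\Phi_S(\bz^t,\bnu^t)
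\le\tfrac12a(\bz^j,\bnu^j)^2+\Psi_S(\bnu^j)-\Psi_S(\bnu^t)\le1.9\varepsilon^2 .
\]
Since $E_{l+1}\le E_j+0.1\varepsilon^2$, the claim follows.

\medskip\noindent\emph{Step 5: conclusion.}
Let $M_k$ be the number of indices $j\le k$ that are not quiet. By Lemma
\ref{ResetLemma}(iii), each of them lowers the energy by at least $4\varepsilon^2$.
The quiet indices form at most $M_k+1$ intervals. By Step 4,
\begin{equation}\label{count}
0\le E_{k+1}\le E_0+2(1-M_k)\varepsilon^2 .
\end{equation}
Since $2\varepsilon^2\le\tau^2/2$, we have $E_0+2\varepsilon^2\le\varepsilon/2$.
This completes the induction, and it also shows that $M_k\le1/(4\varepsilon)$ for
all $k$. By Step 3, the set $S_k$ changes at most $1/(2\varepsilon)=\sigma/(4Cs)$
times. If all indices are quiet, it never changes. Otherwise $M_k\ge1$ for large
$k$, and \eqref{count} gives $E_{k+1}\le E_0$. \qed

\section{Proof of Proposition \ref{TailProp}}\label{AppC}

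All indices below are at least $k_0$. Put
\[
a_j:=a(\bz^j,\bnu^j),\qquad\br^j:=\bp^j-\bnu^j,\qquad\bxi^j:=\bmu^{j+1}-\bnu^j,
\qquad D(\bmu):=\Psi_S(\bmu)-\tfrac12\|\bmu\|^2 .
\]
By Lemma \ref{ModelLemma}(iii), $D$ is concave and differentiable, with
$\nabla D(\bmu)=\bar\bp(\bmu)-\bmu$ and
\begin{equation}\label{Dlower}
D(\bmu')\ge D(\bmu)+\langle\nabla D(\bmu),\bmu'-\bmu\rangle
-\tfrac12\|\bmu'-\bmu\|^2 .
\end{equation}
For $i\in S$ we have $v_i^{k_0}\le p_i^{k_0}\le\tau<1$. So
$\hat\bz:=\bz^{k_0}/(1-\tau)$ is feasible for \eqref{hard}, and hence
$D^*:=\sup D\le\frac\gamma2\|\hat\bw\|^2<\infty$.

On $\Gamma_j$ we have $\br^j=\bv^j$ and $\bxi^j=\iota\bv^{j+1}$, and both vectors
vanish elsewhere. Together with Lemma \ref{ModelLemma}(ii), this gives
\begin{equation}\label{errors}
\|\bxi^j-\iota\br^j\|\le2\iota g_j\le2\iota a_j,\qquad
\|\nabla D(\bnu^j)-\br^j\|\le a_j .
\end{equation}
By Lemma \ref{ResetLemma}(ii), $g_j=g(\bz^j,\bnu^j)=g(\bz^j,\bmu^j)$. So Lemma
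\ref{ModelLemma}(ii) also gives
\begin{equation}\label{compare}
a_j\le Ha(\bz^j,\bmu^j),\qquad a(\bz^j,\bmu^j)\le Ha_j .
\end{equation}

\medskip\noindent\emph{Step 1: the primal error.}
Note that $H\ge8$ and $m\le H^2/32$. Let $T_1:=\lceil2H^3\rceil$ and
$T:=(m+1)T_1\le H^5$. Let $\Lambda:=H^2$ if the kernel is centered, and
$\Lambda:=H^{m+1}$ otherwise. We claim that
\begin{equation}\label{track}
a_{k+T}\le\tfrac12a_k+\Lambda\sum_{j=k}^{k+T-1}\|\bxi^j\| .
\end{equation}
Put $q:=(1-H^{-2})^{1/2}$, so that $q^{T_1}\le e^{-H}$. Lemma
\ref{ModelLemma}(i)--(iii) gives $a(\bz^{j+1},\bnu^j)\le qa_j$, and then
$a(\bz^{j+1},\bmu^{j+1})\le qa_j+\|\bxi^j\|$. The reset can be estimated by either
\eqref{compare} or Lemma \ref{ModelLemma}(iii), which yields
\begin{align}
a_{j+1}&\le H\big(qa_j+\|\bxi^j\|\big),\label{mult}\\
a_{j+1}&\le qa_j+\|\bxi^j\|+\|\bmu^{j+1}-\bnu^{j+1}\| .\label{add}
\end{align}

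Fix $k$ and put $\Xi:=\sum_{j=k}^{k+T-1}\|\bxi^j\|_1$. Call a step
$j\in\{k,\dots,k+T-1\}$ \emph{fresh} if some $i\in\Gamma_k\cap\dots\cap\Gamma_j$
does not belong to $\Gamma_{j+1}$. There are at most $m$ fresh steps. Suppose that
$j$ is not fresh and $i\notin\Gamma_{j+1}$. Then there is a last $t\in\{k,\dots,j\}$
with $i\notin\Gamma_t$, and $\mu_i^{j+1}=\xi_i^t+\dots+\xi_i^j$. For fixed $i$, the
ranges $\{t,\dots,j\}$ belonging to different $j$ are disjoint. Therefore
\[
\sum_{j\ {\rm not\ fresh}}\|\bmu^{j+1}-\bnu^{j+1}\|\le\Xi .
\]
Using \eqref{mult} at the fresh steps and \eqref{add} at the others, we obtain
$a_{k+T}\le H^m(q^Ta_k+2\Xi)$. Since $H^mq^T\le\frac12$ and $2\sqrt m\le H$, this
proves \eqref{track} with $\Lambda=H^{m+1}$.

Now let the kernel be centered. Lemma \ref{ModelLemma}(iv) gives
$g_{j+1}\le g_j+\|\bxi^j\|$. Hence $a_l\le H(a_j+\Xi)$ whenever
$k\le j\le l\le k+T$. Split the $T$ steps into $m+1$ blocks of length $T_1$. Some
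block, starting at $t$ say, has no fresh step, so
$a_{t+T_1}\le e^{-H}a_t+2\Xi$. It follows that
\[
a_{k+T}\le H(a_{t+T_1}+\Xi)\le H^2e^{-H}(a_k+\Xi)+3H\Xi\le\tfrac12a_k+4H\Xi .
\]
Since $4\sqrt m\le H$, this proves \eqref{track} with $\Lambda=H^2$.

\medskip\noindent\emph{Step 2: the dual ascent.}
By \eqref{Dlower}, \eqref{errors} and $\iota\le\frac1{10}$,
\[
D(\bmu^{j+1})-D(\bnu^j)
\ge\iota\big(\|\br^j\|^2-3a_j\|\br^j\|-2a_j^2\big)
-\iota^2\big(\|\br^j\|^2+4a_j^2\big)
\ge\tfrac\iota2\|\br^j\|^2-\tfrac32a_j^2 .
\]
For the reset, write $\bar\bp:=\bar\bp(\bmu^{j+1})$, and recall that $\bp^{j+1}$
vanishes outside $\Gamma_{j+1}$. By \eqref{Dlower}, Lemma \ref{ModelLemma}(ii) and
\eqref{compare},
\[
D(\bnu^{j+1})-D(\bmu^{j+1})
\ge\sum_{i\notin\Gamma_{j+1}}\Big(\tfrac12(\mu_i^{j+1})^2-\bar p_i\mu_i^{j+1}\Big)
\ge-\tfrac12\|\bar\bp-\bp^{j+1}\|^2\ge-\tfrac12H^2a_{j+1}^2 .
\]

\medskip\noindent\emph{Step 3: summability.}
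For $l\ge k+T$, define nonnegative numbers $X$, $Y$ and $W_k$ by
\[
X^2:=\sum_{j=k}^la_j^2,\qquad Y^2:=\sum_{j=k}^{l-1}\|\br^j\|^2,\qquad
W_k^2:=\sum_{j=k}^{k+T-1}a_j^2 .
\]
Since $H\le\Theta$ and $128\le\Theta$, the bound on $\iota$ in \eqref{params}
implies
\begin{equation}\label{gain}
128H^2\Lambda^2T^2\iota\le1 .
\end{equation}
By \eqref{track}, \eqref{errors} and Minkowski's inequality,
$X\le W_k+\frac12X+\Lambda T\iota(Y+2X)$. As $\Lambda T\iota\le\frac18$, we get
$X\le4W_k+4\Lambda T\iota Y$. Summing the estimates of Step 2 and using
\eqref{gain}, we find
\[
\tfrac\iota2Y^2\le D^*-D(\bnu^k)+H^2X^2
\le D^*-D(\bnu^k)+32H^2W_k^2+\tfrac\iota4Y^2 .
\]
This bounds $Y$, and hence $X$, independently of $l$. So there is a constant $c_1$,
independent of $k$, such that
\begin{equation}\label{tail}
U_k:=\sum_{j\ge k}\big(a_j^2+\|\br^j\|^2\big)
\le c_1\big(D^*-D(\bnu^k)+W_k^2\big)<\infty .
\end{equation}
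In particular, $\|\nabla D(\bnu^k)\|\le\|\br^k\|+a_k\to0$.

\medskip\noindent\emph{Step 4: the rate.}
We use Robinson's theorem \cite[Proposition 1]{Robinson1981}: if the graph of a
multifunction $F:\bR^m\rightrightarrows\bR^m$ is a finite union of convex polyhedra,
then there is $c>0$ such that, for all $\br$ near ${\bf 0}$, each point of $F(\br)$
lies within distance $c\|\br\|$ of a point of $F({\bf 0})$.

The graph of $\nabla D$ is a linear image of the set
\[
\{(\bz,\bmu,\bp):\ \bp=\bp_S(\bz,\bmu),\ \gamma\bw=A^*\bp,\
\langle\by,\bp\rangle=0\},
\]
which is a finite union of convex polyhedra. So the theorem applies to
$F=(\nabla D)^{-1}$. For large $k$, some maximizer of $D$ lies within
$c\|\nabla D(\bnu^k)\|$ of $\bnu^k$. By concavity,
\[
D^*-D(\bnu^k)\le c\|\nabla D(\bnu^k)\|^2\le2c\big(a_k^2+\|\br^k\|^2\big).
\]
With \eqref{tail}, this gives $U_k\le c_2(U_k-U_{k+T})$ for some $c_2>1$ and all
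large $k$. Hence $U_k$ decays geometrically, and so do $g_k$, $\|\br^k\|$ and
$\|\bxi^k\|$.

Now $N(\bz^{k+1}-\bz^k)=g_k$, and Lemma \ref{ResetLemma}(ii) gives
$\|\bp^{k+1}-\bp^k\|\le2g_k+\|\bxi^k\|$. So $\bz^k$ and $\bp^k$ converge
R-linearly. Finally, $\bmu^{k+1}=\bp^k-\br^k+\bxi^k$ converges R-linearly to the
limit of $\bp^k$. \qed

\end{document}
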